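# Regular max-LINSAT is hard to approximate beyond the random-instance optimum, up to lower-order terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kramer, Schubert and Eisert showed that max-LINSAT over $\mathbb F_q$, with acceptance sets of size $r$ and degree at most $D$, is hard to approximate beyond $r/q+O_{q,r}(1/\sqrt D)$. We lower the hidden constant to that of a random instance. For every fixed $q$, $r$, $D$ and arity $k\ge3$, it is NP-hard under randomized reductions to distinguish nearly satisfiable instances from instances whose value exceeds that of a random $(k,D)$-regular instance by at most $4(k\ln q/D)^{2/3}+\varepsilon$. For even $k$ and $r=q-1$, which includes max-XORSAT of even arity, the excess is only $\varepsilon$. The hard instances are exactly $(k,D)$-regular, have any prescribed constant girth, and have a dual code of linear distance. For max-XORSAT the constant in front of $1/\sqrt D$ is given by the Parisi formula, and is about $0.996$ for $k=3$. We also obtain hardness at $r/q+Ck/\sqrt D$ with an absolute constant $C$. For $r=1$ and large girth, a greedy algorithm matches our threshold asymptotically in two large-field regimes.

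## 1 Introduction

In max-LINSAT one is given linear forms over a finite field $\mathbb F_q$, each with a set of $r$ accepted values. The task is to find an assignment that places as many forms as possible in their sets. A random assignment succeeds on a fraction $r/q$. With three or more variables per form it is NP-hard to do better, even on nearly satisfiable instances [1, 2].

If each variable occurs in at most $D$ constraints, the random assignment can be beaten. For Boolean parity constraints of odd arity on distinct scopes, Barak et al. [3] gain order $1/\sqrt D$, and Trevisan's degree reduction [4] shows that this order is optimal. Kramer, Schubert and Eisert [5] extended the hardness to all $q$ and $r$, with threshold $r/q+O_{q,r}(1/\sqrt D)$.

Their motivation was decoded quantum interferometry (DQI) [6]. For sparse problems, DQI and its competitors are compared on random regular instances or on regular instances of large girth [7, 8, 9], and the comparison is about constants. The theorem of [5] does not reach this setting. Its instances are not regular, and they carry no guarantee on girth or on the dual code that DQI decodes. The constant in its proof grows exponentially in $q$ when $r\approx q/2$. Hardness for regular instances and the optimal constant are both posed as open questions in [5].

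We therefore ask the following. Suppose an instance is regular, locally tree-like and nearly satisfiable. Can an efficient algorithm use the promise to exceed the *optimum* of a random instance with the same parameters?

We give three results, all under randomized reductions. First, exceeding the random optimum by more than $O(D^{-2/3})$ is NP-hard for all fixed $q$, $r$ and $k\ge3$. For even $k$ and $r=q-1$, exceeding it by any constant is NP-hard at every degree. Second, this holds on exactly regular instances of large girth and linear dual distance, which answers the regularity question of [5]. Third, the same reduction gives explicit thresholds, one of which has a constant independent of $q$ and $r$.

These are worst-case statements. They do not show that random instances are hard, and for fixed $q$ they bound the optimal constant only from above.

## 2 Preliminaries

### 2.1 Problem definitions

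Throughout, $k\ge3$, $D\ge2$, $1\le r\le q-1$, and
$$\rho=\frac rq,\qquad \kappa=\frac{k\ln q}{D}.$$

**Definition 1 (max-E$k$-LINSAT$(q,r)$).** An instance consists of a matrix $B\in\mathbb F_q^{m\times n}$ with $k$ nonzero entries per row and sets $F_1,\dots,F_m\subset\mathbb F_q$ of size $r$. We write $\mathrm{sat}(x)=\#\{i:(Bx)_i\in F_i\}$ and $\mathrm{OPT}=\max_x\mathrm{sat}(x)$. The instance is *$(k,D)$-regular* if every column has $D$ nonzero entries. Its *girth* is that of the bipartite constraint–variable graph. Its *dual distance* is the minimum weight of a nonzero vector in $\ker B^T$.

Fix a nonempty set $\Lambda=-\Lambda\subseteq\mathbb F_q^*$ and a nonempty family $\mathcal F$ of $r$-subsets of $\mathbb F_q$, each containing $0$.

**Definition 2 (Random regular instance).** Take $n$ variables with $D$ *sockets* each and $m=nD/k$ constraints with $k$ *slots* each. Match slots to sockets by a uniform bijection. A constraint matched to variables $i_1,\dots,i_k$ reads
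$$a_1x_{i_1}+\dots+a_kx_{i_k}-b\in F.$$
The coefficients $a_l\in\Lambda$, the offset $b\in\mathbb F_q$ and the set $F\in\mathcal F$ are uniform and independent.

This is the configuration-model form of the Gallager-type ensembles in [8, 9]. It covers both random shifts of one set and uniformly random acceptance sets. Let
$$\alpha_{\rm rand}=\limsup_{n\to\infty}\mathbb E\,\frac{\mathrm{OPT}}m .$$
Define $\alpha_{\rm off}\ge\alpha_{\rm rand}$ in the same way, but with only the offsets random, and with the bijection, coefficients and sets chosen to maximize the expectation.

### 2.2 Inapproximability landscape

A *projection game* is a bipartite multigraph in which each edge $(u,u')$ carries a map from the alphabet of the upper endpoint $u'$ to that of the lower endpoint $u$. A labeling satisfies the edge if the map sends the label of $u'$ to the label of $u$.

**Theorem 3 (PCP theorem and parallel repetition [10, 11]).** *For every $\eta>0$ there is a polynomial-time reduction from 3SAT to projection games with alphabets of constant size. Satisfiable formulas give games in which all edges can be satisfied. Unsatisfiable formulas give games in which at most a fraction $\eta$ can.*

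The result we improve is the following.

**Theorem 4 (Kramer, Schubert and Eisert [5]).** *For all $q,r$ and all large $D$, it is NP-hard under randomized reductions to approximate max-E3-LINSAT$(q,r)$ with degree at most $D$ within $r/q+O_{q,r}(1/\sqrt D)$.*

The constant obtained from their proof is $e\frac{q-r}{q-1}\big(\binom{q-1}{r-1}\frac{\ln q}2\big)^{1/2}$, which is about $1.60$ for $q=2$.

### 2.3 Two results on spin glasses

**Theorem 5 (Talagrand's positivity principle, in the form of [12, Theorem 1]).** *For every $\delta>0$ there is $A$ such that, on the unit sphere of any Euclidean space, there is a random function $h$ with two properties. Conditionally on some auxiliary variables, $h$ is a centered Gaussian process of variance at most $A^2$. For every probability measure $\mu$ on the sphere, two independent samples $z,z'$ from the measure proportional to $e^h\mu$ satisfy $\Pr[z\cdot z'\le-\delta]\le\delta$, where the probability includes $h$.*

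Let $\mathsf P_k=\lim_n n^{-1}\mathbb E\max_{\sigma\in\{\pm1\}^n}H(\sigma)$, where $H$ is centered Gaussian with covariance $n(\sigma\cdot\sigma'/n)^k$. This constant is given by the Parisi formula.

**Theorem 6 (Sen [13, Lemma 2.1]).** *Include each $k$-subset of $n$ Boolean variables independently with probability $D(k-1)!/n^{k-1}$, with a uniform parity. For large $D$, with high probability as $n\to\infty$,*
$$\frac{\mathrm{OPT}}n=\frac D{2k}+\frac{\mathsf P_k}2\sqrt{\frac Dk}+o_D(\sqrt D).$$

## 3 Inapproximability of regular max-LINSAT

Our argument has three parts.

1. We run Håstad's test [1] on a multilayered game. On NO instances, the resulting equations obey a one-sided comparison with uniformly random equations.
2. As in Trevisan's reduction [4], we replace each variable by a cloud of copies. We bound the optimum by interpolating to a random instance, in place of the union bound of [4, 5].
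3. We remove short cycles by switchings, and derive the dual distance from expansion of the game.

**Theorem 7 (Inapproximability of regular max-E$k$-LINSAT$(q,r)$).** *Fix $q,r,k,D,\Lambda,\mathcal F$ as above, $\varepsilon>0$ and an integer $g$. Let $\alpha_*$ be any of the following:*

1. *$\alpha_*=\alpha_{\rm rand}+4\kappa^{2/3}$;*
2. *$\alpha_*=\alpha_{\rm rand}$, provided that $k$ is even and $r=q-1$;*
3. *$\alpha_*=\alpha_{\rm off}$.*

*There are $\gamma>0$ and a randomized polynomial-time reduction from 3SAT with the following property. With probability $1-o(1)$, its output is a $(k,D)$-regular instance of girth greater than $g$ and dual distance greater than $\gamma m$, and*

- *(Y) $\mathrm{OPT}\ge(1-\varepsilon)m$ if the formula is satisfiable;*
- *(N) $\mathrm{OPT}\le(\alpha_*+\varepsilon)m$ if it is not.*

### 3.1 A PCP that can be compared with random equations

A *template* is a finite set $V$ with a distribution $P$ on *types*
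$$e=(v_1,\dots,v_k;\,a_1,\dots,a_k;\,b)\in V^k\times\Lambda^k\times\mathbb F_q .$$
The type $e$ stands for the equation $\sum_la_lX_{v_l}=b$. Let $\nu$ be the law of $v_l$ for a uniform $l\in[k]$. We discard elements with $\nu(v)=0$.

Fix a nontrivial additive character $\chi$ of $\mathbb F_q$. For a family $\mathbf p=(p_v)_{v\in V}$ of distributions on $\mathbb F_q$ and for $T\in\mathbb F_q$, put $\hat p_v(a)=\mathbb E_{z\sim p_v}\chi(az)$ and
$$\Phi_P(\mathbf p,T)=\mathbb E_{e\sim P}\Big[\chi(-Tb)\prod_{l=1}^k\hat p_{v_l}(a_l)\Big],\qquad R_v=\mathbb E_{a\in\Lambda}\hat p_v(a),\qquad R=\mathbb E_{v\sim\nu}R_v .$$
Since $\Lambda=-\Lambda$, each $R_v$ is real. Write $R_v^-=\max(-R_v,0)$.

**Lemma 8.** *For every rational $\delta\in(0,1)$ there are $\gamma_0>0$ and a polynomial-time reduction from 3SAT to templates, with probabilities that have a polynomially bounded common denominator, such that the following hold.*

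- *(T1) If the formula is satisfiable, some $X\in\mathbb F_q^V$ satisfies equations of total probability at least $1-\delta$.*
- *(T2) If it is not, then every $\mathbf p$ satisfies $|\Phi_P(\mathbf p,T)|\le\delta$ for all $T\neq0$, and*
$$\operatorname{Re}\Phi_P(\mathbf p,0)\ge R^k-\delta-2k\,\mathbf 1[k\text{ odd}]\;\mathbb E_{v\sim\nu}R_v^- .$$
- *(T3) In both cases, $P[v_1,\dots,v_k\in S]\le\delta\,\nu(S)$ whenever $\nu(S)\le\gamma_0$.*

*Proof.* Apply Theorem 3 with $\eta=\delta^3/4$. Choose an integer $J$ with $(k+2)/\sqrt J\le\delta/2$, and put $H=2^J$ and $\zeta=(\delta/k)^2$.

*Layers.* We use a variant of the multilayered game of Dinur, Guruswami, Khot and Regev [14]; see [15] for another expanding version. A *chain* $(w_0,\dots,w_{H-1})$ consists of $N$ independent coordinates.

Each coordinate picks a uniform edge $(u,u')$ and has state $u'$ in layer $H-1$. On each step down, it is erased permanently with probability $1-\zeta$. If it survives in state $u'$, it moves to state $u$ with probability $1/2$. A surviving state $u$ stays as it is. The tuple of states in layer $j$ is $w_j$.

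The label set $\Sigma(w)$ is the product of the alphabets of the unerased states of $w$. For $i<j$ the chain defines a projection $\pi:\Sigma(w_j)\to\Sigma(w_i)$. We need two facts about a fixed pair $i<j$.

A coordinate is in its upper state in layer $j$ and its lower state in layer $i$ with probability at least $(\zeta/2)^H$. Choose the constant $N$ so that such a coordinate exists with probability at least $1-\eta$. Fix all the coin tosses and the edges of all other coordinates. Labelings of the two layers then induce a labeling of the game. Hence, if the formula is unsatisfiable, all labelings $\sigma$ satisfy
$$\Pr[\pi(\sigma(j,w_j))=\sigma(i,w_i)]\le2\eta. \tag{1}$$

Next, all real functions $f,f'$ satisfy
$$\mathbb E f(w_i)f'(w_j)\le\mathbb Ef\,\mathbb Ef'+\sqrt\zeta\,\|f\|_2\|f'\|_2. \tag{2}$$
For one coordinate and centered $f'$, the event that the erasure coin fires just below layer $j$ contributes zero, and Cauchy–Schwarz bounds the rest. The case of $N$ coordinates follows from tensorization of maximal correlation [16].

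*Choice of layers.* Pick $s\in[J]$ uniformly, then a uniform dyadic interval $I\subseteq\{0,\dots,H-1\}$ of length $2^s$. Pick $i$ uniformly in its lower half $I^-$ and $j$ uniformly in its upper half $I^+$. This multiscale choice is familiar from adversarial prediction [17]. For $z\in[0,1]^H$, the dyadic averages form a martingale whose expected squared increments sum to at most $1$. Therefore
$$\mathbb E\,\big|\operatorname{avg}_{I^\pm}z-\operatorname{avg}_Iz\big|\le J^{-1/2}. \tag{3}$$

*The test.* Let $k_0=1$ for odd $k$ and $k_0=2$ for even $k$. Then $k_1=k-k_0$ is even and at least $2$. Fix a base label $o$ in each $\Sigma(w)$, and for $y\in\mathbb F_q^{\Sigma(w)}$ write $[y]=y-y(o)\mathbf 1$. The set $V$ consists of the triples $(j,w,[y])$. Those with the same $(j,w)$ form a *table*.

Sample $(i,j)$ and an independent chain. Choose $y_1,\dots,y_{k_0}\in\mathbb F_q^{\Sigma(w_i)}$ and $y_{k_0+1},\dots,y_{k-1}\in\mathbb F_q^{\Sigma(w_j)}$ uniformly, and put
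$$y_k=\xi-\sum_{l\le k_0}y_l\circ\pi-\sum_{k_0<l<k}y_l .$$
Each entry of $\xi$ is independently $0$ with probability $1-\delta$ and uniform otherwise. Choose $a_1,\dots,a_k\in\Lambda$ uniformly. Let $v_l$ be the entry $[y_l/a_l]$ of the corresponding table, and let $b=-\sum_ly_l(o)$.

Apart from $N$ edges, all choices range over sets of constant size, so the size and denominator are polynomial. Given $(i,j)$ and the chain, each $v_l$ is uniform in its table, and $v_1$ is independent of $v_k$.

*Proof of (T1).* A perfect labeling of the game gives labels $\sigma_w\in\Sigma(w)$ that are consistent along every chain. Set $X_{(j,w,[y])}=[y](\sigma_w)$. Then $\sum_la_lX_{v_l}-b=\xi(\sigma_{w_j})$, which vanishes with probability at least $1-\delta$.

*Proof of (T2).* Fix $\mathbf p$ and $T$, and define
$$f_{j,w}(y)=\chi(Ty(o))\;\mathbb E_{a\in\Lambda}\,\hat p_{(j,w,[y/a])}(a)=\sum_\omega\hat f_{j,w}(\omega)\chi(\omega\cdot y).$$
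We have $|f|\le1$. Since $f(-y)=\overline{f(y)}$, the Fourier coefficients are real. Since $f(y+c\mathbf 1)=\chi(Tc)f(y)$, they vanish unless the entries of $\omega$ sum to $T$.

Abbreviate $f_j=f_{j,w_j}$. Let $|\omega|$ be the support size of $\omega$, and let $\pi_*\omega$ be obtained by summing $\omega$ over the fibers of $\pi$. Expanding gives
$$\Phi_P(\mathbf p,T)=\mathbb E\sum_\omega\hat f_i(\pi_*\omega)^{k_0}\,\hat f_j(\omega)^{k_1}(1-\delta)^{|\omega|}. \tag{4}$$

The terms with $\pi_*\omega\ne0$ are bounded by Håstad's decoding argument. For each table, pick $\omega$ with probability $\hat f(\omega)^2$ and then a uniform label in its support. If this yields no label, use an arbitrary one. Every label in the support of $\pi_*\omega$ has a preimage in the support of $\omega$, so (1) gives
$$\mathbb E\sum_{\pi_*\omega\neq0}\frac{\hat f_i(\pi_*\omega)^2\hat f_j(\omega)^2}{|\omega|}\le2\eta .$$
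Now use Cauchy–Schwarz, Parseval and $(1-\delta)^{2|\omega|}\le1/(2\delta|\omega|)$. These terms contribute at most $\sqrt{\eta/\delta}=\delta/2$ to (4) in absolute value. If $T\ne0$, there are no other terms.

Let $T=0$. Put $\mu_j=\hat f_j(0)$, which is the average of $R_v$ over the table $(j,w_j)$, and put $z_j=|\mu_j|$. The terms with $\pi_*\omega=0$ sum to $\mu_i^{k_0}Y$, where $z_j^{k_1}\le Y\le1$ because $k_1$ is even. Thus
$$\mu_i^{k_0}Y\ge z_i^{k_0}z_j^{k_1}-2\cdot\mathbf 1[k\text{ odd}]\,\mu_i^- .$$
By convexity, $\mathbb E\mu_i^-\le\mathbb ER_{v_1}^-\le k\,\mathbb E_\nu R_v^-$.

Let $\bar z=\mathbb E\operatorname{avg}_Iz$. Applying (3) for each fixed chain, and then Jensen's inequality, gives
$$\mathbb Ez_i^{k_0}z_j^{k_1}\ge\mathbb E\big[\operatorname{avg}_I(z^{k_0})\operatorname{avg}_I(z^{k_1})\big]-2J^{-1/2}\ge\bar z^{\,k}-2J^{-1/2}.$$
Also $|R|\le(k_0\mathbb Ez_i+k_1\mathbb Ez_j)/k\le\bar z+J^{-1/2}$, so $R^k\le\bar z^{\,k}+kJ^{-1/2}$. The choice of $J$ completes (T2).

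*Proof of (T3).* Let $s_j$ be the $\nu$-probability of $S$ conditional on layer $j$. A uniform member of $\{i,j\}$ is a uniform layer. Hence every layer has $\nu$-mass at least $1/(kH)$, and $s_j\le kH\nu(S)$. Put $\gamma_0=\delta/(k^2H)$. Applying (2) to the fraction of each table that lies in $S$ gives
$$\Pr[v_1,v_k\in S\mid i,j]\le s_is_j+\frac\delta k\sqrt{s_is_j}\le\frac\delta k(s_i+s_j).$$
Finally, $\mathbb E(s_i+s_j)=\Pr[v_1\in S]+\Pr[v_k\in S]\le k\nu(S)$. ∎

### 3.2 Degree reduction by interpolation

Fix a template from Lemma 8, with common denominator $K_0$. Let $K$ be a polynomially bounded integer exceeding $K_0$, the size of the formula and $|V|^kq^{k+1}$. Put $m=kDK_0K^c$ and $n=km/D$, where $c=c(k,g)$ is a large integer. Asymptotic notation in this subsection and the next refers to $K\to\infty$.

Split the $n$ variables into *clouds* of sizes $n\nu(v)$, $v\in V$. Cloud $v$ has $M_v=km\nu(v)\ge m/K$ sockets.

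A list $\tau$ of types is *feasible* if each $v$ occurs in it at most $M_v$ times. Such a list defines a random instance $\mathcal I(\tau)$. Each listed type gives a constraint with its coefficients and offset, and with an independent uniform $F\in\mathcal F$. The slots labeled $v$ are sent to sockets of cloud $v$ by a uniform injection. Write $f(\tau)=\mathbb E\,\mathrm{OPT}(\mathcal I(\tau))$.

Let $\tau_P$ contain each type $e$ exactly $mP(e)$ times. It uses every socket. The reduction samples $\mathcal I(\tau_P)$.

We compare $P$ with two distributions that have the same marginal $\nu$. The distribution $P^\circ$ is $P$ with the offset resampled uniformly. Under $P^*$, all $v_l\sim\nu$, $a_l\in\Lambda$ and $b\in\mathbb F_q$ are independent, with $a_l$ and $b$ uniform. Then
$$\Phi_{P^\circ}(\mathbf p,T)=\mathbf 1[T=0]\,\Phi_P(\mathbf p,0),\qquad\Phi_{P^*}(\mathbf p,T)=\mathbf 1[T=0]\,R^k. \tag{5}$$

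In each case of Theorem 7 we choose a distribution $Q$, an inverse temperature $\beta$ and an error $\Delta$.

- **Case 1.** We may assume $\kappa\le1$, since otherwise (N) is trivial. Put $\theta=\kappa^{1/3}/2$, $Q=P^*$, $e^\beta=\frac{1+\theta(1-\rho)}{1-\theta\rho}$ and $\Delta=2\theta^2$. Then $\beta\ge2\theta/3$, so $\kappa/\beta+\Delta\le4\kappa^{2/3}$.
- **Cases 2 and 3.** Put $Q=P^*$ and $Q=P^\circ$ respectively, with $\beta=\kappa/\varepsilon$ and $\Delta=0$.

The next two lemmas follow the interpolation method for diluted spin glasses [18, 19]. A related reduction from many species to one is known for Gaussian Ising models [20].

Given distributions $(\lambda_v)_{v\in V}$ on $[n]$, a *$P$-constraint* draws a type from $P$, independent variables $i_l\sim\lambda_{v_l}$, and a uniform $F\in\mathcal F$. For a probability measure $\mu$ on $\mathbb F_q^n$, let
$$\Psi_P=\frac1\beta\,\mathbb E\ln\mathbb E_{x\sim\mu}\,e^{\beta\,\mathrm{sat}(x)},$$
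where $\mathrm{sat}$ counts over $K^2$ independent $P$-constraints. Define $\Psi_Q$ likewise.

**Lemma 9.** *Suppose (T2) holds, $\delta$ is small enough in terms of $q,k,D,\varepsilon$, and $K$ is large. Then $\Psi_P\le\Psi_Q+(\Delta+\varepsilon)K^2$ for all $\mu$ and $(\lambda_v)$.*

*Proof.* We replace the constraints one at a time. Let $\langle\cdot\rangle$ denote the average over independent samples $x^1,x^2,\dots$ from $\mu$ tilted by the other $K^2-1$ constraints. We must compare $\mathbb E\ln\langle e^{\beta\mathbf 1[\text{satisfied}]}\rangle$ for one $P$-constraint and one $Q$-constraint.

Let $U(x)=u_F(\sum_la_lx_{i_l}-b)$, where $u_F(z)=\sum_t\hat u_F(t)\chi(tz)$ takes values in $[-1,1]$. Averaging over the new constraint gives
$$\mathbb E_P\langle U\rangle^s=\sum_{t\in\mathbb F_q^s}c_t\,\big\langle\Phi_P(\mathbf p^t,t_1+\dots+t_s)\big\rangle,\qquad c_t=\mathbb E_F\prod_{j=1}^s\hat u_F(t_j). \tag{6}$$
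Here $p^t_v$ is the law of $\sum_jt_jx^j_i$ for $i\sim\lambda_v$, and $|c_t|\le1$. The same identity holds for $Q$. By (T2) and (5), each term with $\sum_jt_j\ne0$ has modulus at most $\delta$ for $P$ and vanishes for $Q$.

*Cases 2 and 3.* Let $U$ indicate that the constraint is violated. Then
$$\ln\langle e^{\beta(1-U)}\rangle=\beta-\sum_{s\ge1}\frac{(1-e^{-\beta})^s}s\langle U\rangle^s .$$
In case 3, the terms of (6) with $\sum_jt_j=0$ agree for $P$ and $Q$. In case 2, $u_F$ is the indicator of a single point, so these terms have $c_t=q^{-s}>0$. By (T2) and (5), their real parts for $P$ are at least those for $Q$ minus $\delta$.

In both cases, $\mathbb E_P\langle U\rangle^s\ge\mathbb E_Q\langle U\rangle^s-\min(1,q^s\delta)$. Each replacement therefore costs at most
$$\frac1\beta\sum_{s\ge1}\frac{(1-e^{-\beta})^s}s\min(1,q^s\delta),$$
which is below $\varepsilon$ for small $\delta$.

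*Case 1.* For $v\in V$ and $t\in\mathbb F_q^*$, consider the unit vector
$$z_{v,t}(x)=\Big(\sqrt{\lambda_v(i)/|\Lambda|}\;\chi(atx_i)\Big)_{i\in[n],\,a\in\Lambda},$$
viewed as a real vector. The inner product $z_{v,t}(x^1)\cdot z_{v,t}(x^2)$ equals $R_v$ for the family $\mathbf p^{(t,-t)}$.

Insert $\sum_{v,t}h_{v,t}(z_{v,t}(x))$ into the exponent defining $\Psi_P$ and $\Psi_Q$, with independent functions $h_{v,t}$ from Theorem 5. By Jensen's inequality in both directions, this changes each $\Psi$ by at most $q|V|A^2/\beta=o(K^2)$. Include the perturbation in $\langle\cdot\rangle$. Conditioning on everything except one $h_{v,t}$, Theorem 5 gives, at every replacement step,
$$\mathbb E\big\langle R_v^-(\mathbf p^{(t,-t)})\big\rangle\le2\delta. \tag{7}$$

Now let $U=\mathbf 1[\text{satisfied}]-\rho$. The weight $e^{\beta\mathbf 1[\text{satisfied}]}$ is a constant multiple of $1+\theta U$. Since $\theta\le1/2$,
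$$\Big|\ln(1+\theta\langle U\rangle)-\theta\langle U\rangle+\tfrac12\theta^2\langle U\rangle^2\Big|\le\tfrac23\theta^3 .$$
As $\hat u_F(0)=0$, equation (6) gives $\mathbb E_P\langle U\rangle\le q\delta$ and $\mathbb E_Q\langle U\rangle=0$.

For $s=2$, the coefficients $c_{(t,-t)}=\mathbb E_F|\hat u_F(t)|^2$ are nonnegative and sum to at most $1$. Combining (T2), (5) and (7), and averaging over the perturbation,
$$\mathbb E_P\langle U\rangle^2\ge\mathbb E_Q\langle U\rangle^2-(q^2+1+4k)\delta .$$
Each replacement thus costs at most $4\theta^3/(3\beta)+O_{q,k}(\delta)\le\Delta+\varepsilon/2$. ∎

**Lemma 10.** *Under the assumptions of Lemma 9, $f(\tau_P)\le(\alpha_*+4\varepsilon+o(1))m$.*

*Proof.* Put $\phi(\tau)=\beta^{-1}\mathbb E\ln\sum_xe^{\beta\,\mathrm{sat}(x)}$ for the instance $\mathcal I(\tau)$. Since $n\ln q=\kappa m$,
$$f(\tau)\le\phi(\tau)\le f(\tau)+\kappa m/\beta. \tag{8}$$
Set $f=\phi=0$ on infeasible lists. Let $m'$ be the largest multiple of $K^2$ not exceeding $(1-\varepsilon)m$. Let $\tau'_P$ and $\tau'_Q$ be lists of $m'$ independent samples from $P$ and from $Q$.

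Pass from $\tau'_P$ to $\tau'_Q$ by replacing $K^2$ entries at a time. Every intermediate list uses each $v$ at most $(1-\varepsilon)M_v$ times in expectation. By Hoeffding's inequality, every cloud keeps at least $\varepsilon M_v/2$ free sockets, except with probability $K\exp(-\Omega(m/K^2))$. These failures contribute $o(1)$ over all steps.

For one step, condition on all constraints outside the current batch, including their sockets. Let $\mu$ be their Gibbs measure at inverse temperature $\beta$. Let $\lambda_v$ be the law of the variable that owns a uniform free socket of cloud $v$. The batch draws sockets without replacement, which can be coupled with independent draws except with probability $O(K^5/m)=o(1)$. The batch contributes between $0$ and $K^2$ to $\phi$, so the coupling costs $o(K^2)$. Lemma 9 and (8) give
$$\mathbb Ef(\tau'_P)\le\mathbb Ef(\tau'_Q)+(\kappa/\beta+\Delta+\varepsilon+o(1))m. \tag{9}$$

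It remains to pass to full lists. A restriction of a uniform injection is uniform. So adding one entry to a list, while keeping it feasible, changes $f$ by at most $1$. Hence $f$ is $1$-Lipschitz in the $\ell_1$ distance between the type counts of feasible lists.

In case 3, let $\tau_Q$ be $\tau_P$ with all offsets resampled. Then $\mathbb Ef(\tau_Q)\le(\alpha_{\rm off}+o(1))m$.

In cases 1 and 2, let $\tau_Q$ be the list of types of a random regular instance on our $n$ variables. Conditionally on $\tau_Q$, that instance is $\mathcal I(\tau_Q)$, so $\mathbb Ef(\tau_Q)\le(\alpha_{\rm rand}+o(1))m$. Any two entries of $\tau_Q$ are within total variation distance $O(1/m)$ of two independent samples from $P^*$.

In every case, a second-moment bound shows that the count of each type $e$ in $\tau_Q$ deviates from $mQ(e)$ by $O(\sqrt m)$ in expectation. There are at most $K$ types. So the expected $\ell_1$ distance between $\tau_Q$ and $\tau'_Q$ is at most $\varepsilon m+K^2+O(K\sqrt m)=(\varepsilon+o(1))m$. The same bound holds for $\tau_P$ and $\tau'_P$. Together with (9), this proves the lemma. ∎

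### 3.3 Girth and dual distance

We may assume $g\ge8k$. A *switching* exchanges the sockets of two slots in the same cloud. It preserves all degrees and types.

**Lemma 11.** *Suppose (T3) holds with $\delta$ small enough in terms of $k$ and $D$. There is a constant $\gamma>0$ such that, with probability $1-o(1)$, one can find in polynomial time $o(m)$ switchings that give $\mathcal I(\tau_P)$ girth greater than $g$ and dual distance greater than $\gamma m$.*

*Proof.* Let $G$ be the constraint–variable multigraph. Call a cycle *short* if its length is at most $g$; this includes double edges.

*Short cycles.* A constant number $j$ of prescribed slot–socket pairs all occur with probability at most $(2K/m)^j$. So the expected number of short cycles is $O(K^g)$. The expected number of connected subgraphs with at most $12g$ edges and more edges than vertices is $O(K^{12g}/m)=o(1)$. With high probability, there are therefore at most $K^{g+1}$ short cycles, at pairwise distance greater than $10g$.

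Choose one edge on each short cycle. Greedily choose for it a partner edge in the same cloud, at distance greater than $10g$ from all short cycles and all other partners. This is possible because balls of this radius have bounded size and $M_v\gg K^{g+1}$. Switch each pair, and call the resulting graph $G'$.

Call the four endpoints of a pair a *site*. New edges stay within sites, so distinct sites remain at distance greater than $10g$ in $G'$. A short cycle of $G'$ would have to use new edges, all from one site. It would use both of them, since the two old edges are far apart in $G$. It would then contain a path of unchanged edges joining the ends of the partner edge. That puts the partner edge on a short cycle of $G$, a contradiction. So $G'$ has girth greater than $g$.

*Expansion of $G$.* Let $E$ be a set of $t$ constraints. Call a slot of $E$ *lonely* if no other slot of $E$ has the same variable. We claim that, with high probability, no $E$ with $1\le t\le\gamma m$ has at most
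$$u=\min(t/2,\;4K^{g+1})$$
lonely slots in $G$.

Let $E$ have $s_v$ slots in cloud $v$, and put $d_v=s_v/M_v$. Expose its slots in order. A slot in cloud $v$ repeats an earlier variable with conditional probability at most $\min(1,2Dd_v)$, and this bound is at least $1/(km)$. If at most $u$ slots are lonely, the numbers $r_v$ of repeats satisfy $\sum_v(s_v-2r_v)_+\le u$. A union bound over the set of repeating slots gives
$$\Pr[E\text{ has at most }u\text{ lonely slots}]\le2^{kt}(km)^{u/2}\prod_v(2Dd_v)^{s_v/2}. \tag{10}$$

Suppose first that $t\le K^{g+2}$. Then $d_v\le kK^{g+3}/m$. Summing (10) over at most $m^t$ sets gives $(K^{O_{k,g}(1)}m^{5/4-k/2})^t$. For large $c$, the sum over these $t$ is $o(1)$.

Now suppose that $K^{g+2}<t\le\gamma m$, so that $(km)^{u/2}\le2^t$. Let $d_0=d_0(k,D)$ be a small constant, put $\gamma=d_0\gamma_0$, and require $\delta\le d_0/2$. There are at most $2^{kt+|V|}\le2^{(k+1)t}$ profiles $(s_v)$. Fix one, and let $S=\{v:d_v>d_0\}$.

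We have $\nu(S)\le t/(d_0m)\le\gamma_0$. By (T3), at most $\delta t/d_0\le t/2$ constraints of the whole instance have all their slots in clouds of $S$. For a constraint $C$, let $d(C)$ be the largest $d_v$ among its slots. Since $k\ge3$, every $E$ with this profile satisfies
$$\prod_vd_v^{s_v/2}\le d_0^{t/4}\prod_{C\in E}d(C).$$
Moreover,
$$\sum_E\prod_{C\in E}d(C)\le\exp\Big(\sum_Cd(C)\Big)\le\exp\Big(\sum_vM_vd_v\Big)=e^{kt}.$$
The sum of (10) over all sets of size $t$ is therefore at most $\big(2^{2k+2}(2D)^{k/2}e^kd_0^{1/4}\big)^t$. This is at most $2^{-t}$ for small $d_0$, which proves the claim.

*Dual distance of $G'$.* Let $E$ be the support of a minimum-weight nonzero dual codeword, and suppose $t=|E|\le\gamma m$. In $G'$, no slot of $E$ is lonely, so its $kt$ edges form a subgraph that contains a cycle. By minimality this subgraph is connected.

Suppose it contains new edges from $z$ sites. Then $kt\ge zg$. For $z\le1$ this follows from the girth. For $z\ge2$ it follows from connectivity and the distance between sites.

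Undoing a switching moves two slots, and each move creates at most two lonely slots. So in $G$ the set $E$ has at most $4z\le\min(t/2,4K^{g+1})$ lonely slots, contradicting the claim. ∎

### 3.4 Proof of the theorem and consequences

*Proof of Theorem 7.* Choose $\delta\le\varepsilon$ small enough for Lemmas 9–11. Sample $\mathcal I(\tau_P)$ and perform the switchings. With probability $1-o(1)$, the result has the required girth and dual distance. It has no double edges, so it is exactly $(k,D)$-regular.

If the formula is satisfiable, give every variable of cloud $v$ the value $X_v$ from (T1). Every $F\in\mathcal F$ contains $0$, so at least $(1-\delta)m$ constraints hold.

If it is not, Lemma 10 bounds the expected optimum before switching. Exchanging two sockets changes $\mathrm{OPT}$ by at most $2$, and changing one set $F$ changes it by at most $1$. By Azuma's inequality, $\mathrm{OPT}$ is within $o(m)$ of its mean with high probability. The switchings change it by $o(m)$. Rescaling $\varepsilon$ gives (N). ∎

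Below, "hard at $\alpha$" means that the conclusion of Theorem 7 holds with $\alpha_*=\alpha$, for every $\varepsilon$ and $g$.

**Corollary 12 (The Parisi constant).** *For fixed $k\ge3$ and $D\to\infty$, max-E$k$-XORSAT is hard at*
$$\frac12+\frac{\mathsf P_k}2\sqrt{\frac kD}+o\Big(\frac1{\sqrt D}\Big).$$

*Proof.* By case 1, it suffices to show that $\alpha_{\rm rand}$ has this expansion. Give each of the $km$ slots an independent uniform variable. Up to $o(n)$ constraints, this is the model of Theorem 6.

From each variable of degree above $D$, release a random set of excess slots. Reassign them at random so that all degrees equal $D$. The law of the result is invariant under permutations of slots, so it is the model of Definition 2.

The number $z$ of altered constraints satisfies $\mathbb Ez\le n\sqrt D$. The parities are independent of this coupling. So in either model, the centered contribution of the altered constraints has expected maximum modulus $O(\sqrt{zn})$ over all $2^n$ assignments. The expected optima thus differ by $O(nD^{1/4})=o(m/\sqrt D)$. ∎

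**Corollary 13 (Explicit thresholds).** *For all $q$, $r$, $k\ge3$ and $D\ge2$, max-E$k$-LINSAT$(q,r)$ is hard at each of the following:*

- *(a) $\alpha_1=\max\{\alpha\in[\rho,1]:\mathrm{KL}(\alpha\|\rho)\le\kappa\}$, where $\mathrm{KL}$ is binary relative entropy in nats;*
- *(b) $\rho+\sqrt{2\rho(1-\rho)\kappa}+\kappa$;*
- *(c) $\rho+Ck/\sqrt D$, where $C$ is an absolute constant.*

*Proof.* We bound $\alpha_{\rm off}$. With uniform offsets, each $\mathrm{sat}(x)$ is binomial with parameters $m$ and $\rho$, and there are $e^{\kappa m}$ assignments. Chernoff's bound gives (a), and Bernstein's inequality gives (b).

For (c) we use chaining. Let $p$ be the characteristic. Identify $(\mathbb F_q,+)$ with $\{0,\dots,q-1\}$ under digitwise addition in base $p$. Take $\Lambda=\{\pm1\}$ and the single set $F=\{0,\dots,r-1\}$. Write $L_i$ for the linear form of constraint $i$.

For $l\ge1$ put $\sigma=q2^{-l}$. If $\sigma\ge1$, define $j$ by $p^j\le\sigma<p^{j+1}$, and put $w=\lfloor\sigma/p^j\rfloor$. Place two field elements in the same cell if they agree in all digits above $j$ and in $\lfloor z_j/w\rfloor$, where $z_j$ denotes digit $j$. There are at most $4\cdot2^l$ cells.

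Let $x^{(l)}$ round each coordinate of $x$ to a fixed representative of its cell. This leaves the digits of $L_i(x)$ above $j$ unchanged and moves digit $j$ cyclically by less than $kw$. Let $\partial_l$ be the set of elements that agree with $r$ above digit $j$ and whose digit $j$ is within cyclic distance $kw$ of $0$ or of $r_j$. Rounding changes the status of constraint $i$ only if both $L_i(x)-b_i$ and $L_i(x^{(l)})-b_i$ lie in $\partial_l$. Also $|\partial_l|\le6kq2^{-l}$. If $\sigma<1$, use singleton cells and $\partial_l=\emptyset$.

With $l_*=\lceil\log_2D\rceil$, we obtain
$$\mathrm{sat}(x)\le\mathrm{sat}(x^{(1)})+\sum_{l<l_*}\big(\mathrm{sat}(x^{(l+1)})-\mathrm{sat}(x^{(l)})\big)+\#\{i:L_i(x^{(l_*)})-b_i\in\partial_{l_*}\}.$$
The first term has mean $\rho m$, the differences have mean $0$, and the last term has mean $O(km/D)$. A term at level $l$ ranges over $e^{O(nl)}$ possibilities as $x$ varies. Each possibility is a sum of $m$ independent variables bounded by $1$, each of variance $O(k2^{-l})$. Bernstein's maximal inequality gives
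$$\mathbb E\,\mathrm{OPT}-\rho m\le O\Big(\frac{km}D\Big)+\sum_{l\le l_*}O\Big(\sqrt{k2^{-l}l\,mn}+nl\Big)=O\Big(\frac{km}{\sqrt D}\Big),$$
with absolute constants. ∎

For $k=3$, part (c) is Theorem 4 with the dependence on $q$ and $r$ removed from the constant.

## 4 Quantum and classical algorithms for regular instances

### 4.1 Regular max-XORSAT

Numerically, $\mathsf P_3\approx1.150$ [21]. The table lists the constant $c$ in $1/2+c/\sqrt D$ for $k=3$ and large $D$.

| Result | Instances | $c$ |
|---|---|---|
| Regev+FGUM and Turbo Prange [8] | random regular | $0.399$ |
| QAOA at depth 14, numerical value [7, 8] | regular, large girth | $0.787$ |
| Optimum, from [13] | random regular | $0.996$ |
| **Hardness, Corollary 12** | regular, large girth | $\mathbf{0.996}$ |
| Hardness, from the proof in [5] | degree at most $D$ | $1.60$ |

Unless $\mathsf{NP}\subseteq\mathsf{BQP}$, the best constant of a quantum algorithm on nearly satisfiable regular instances of large girth thus lies between about $0.787$ and $0.996$.

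### 4.2 Regular max-LINSAT

A multi-round version of the greedy strategy used in [3] shows that Theorem 7 is sometimes asymptotically tight.

**Proposition 14.** *Fix $k\ge3$.*

- *(a) For fixed $q$ and $r$, a randomized polynomial-time algorithm satisfies an expected fraction $\rho+\Omega(1/\sqrt D)$ on every $(k,D)$-regular instance of girth greater than $8$.*
- *(b) Let $r=1$ and $q,D\to\infty$. Put $a=k/D$ if $\ln D=o(\ln q)$, and $a=\frac kD\cdot\frac{\ln q}{\ln\ln q}$ if $D=\Theta(q)$. For every $\eta>0$ there is $g$ such that, in either regime, the following eventually holds on $(k,D)$-regular instances of girth greater than $g$. An expected fraction $(1-\eta)a$ is achievable in polynomial time. Achieving $(1+\eta)a$ is NP-hard under randomized reductions, even when $\mathrm{OPT}\ge(1-\eta)m$.*

*Proof.* Give each variable an independent uniform time in $\{1,\dots,T\}$. A variable *owns* a constraint if its time is strictly later than those of the other variables in that constraint. In order of time, each variable takes a value that satisfies as many owned constraints as possible, with ties broken uniformly.

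Condition on the times, and assume the girth exceeds $4T$. The values feeding into the $d$ constraints owned by a variable depend on disjoint branches of a tree, so they are independent. By induction and translation symmetry, every value is uniform. For the same reasons, an unowned constraint holds with probability $\rho$.

The number of owned constraints satisfied by a value averages to $\rho d$ over $\mathbb F_q$, and it is binomial for each fixed value. The expected gain over $\rho d$ is therefore at least $\mathbb E(\mathrm{Bin}(d,\rho)-\rho d)_+=\Omega(\sqrt d)$. A variable with time at least $2$ owns $\Omega_T(D)$ constraints with probability $1-o(1)$. Taking $T=2$ proves (a).

For $r=1$, the number of owned constraints satisfied is the maximum load of $d$ balls in $q$ bins. This is at least $1$ when $d\ge1$. It is $(1+o(1))\ln q/\ln\ln q$ with high probability when $d=\Theta(q)$ [22]. Taking $T>2/\eta$ gives the algorithm in (b). Finally, $\mathrm{KL}(\alpha\|1/q)\ge\alpha\ln(\alpha q/e)$ gives $\alpha_1\le(1+o(1))a$ in both regimes, so Corollary 13(a) gives the hardness. ∎

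### 4.3 Implications for DQI

For $q=2$ and $D>k$, we have $\alpha_1=1-H_2^{-1}(1-k/D)$, where $H_2$ is binary entropy. This is exactly the Holevo ceiling for DQI with quantum decoders [6]. By Corollary 13(a), unless $\mathsf{NP}\subseteq\mathsf{BQP}$, no polynomial-time quantum algorithm exceeds that ceiling by a constant on all nearly satisfiable $(k,D)$-regular instances.

The hard instances also have a positive relative unique-decoding radius $\gamma/2$, whereas those of [5] are placed at radius zero. The constant $\gamma$ is small and depends on $\varepsilon$.

## 5 Discussion

On regular, locally tree-like instances, a promise of near-satisfiability does not let an efficient algorithm improve on the leading constant of the random optimum. Three questions remain.

1. **The lower-order term.** Can $4\kappa^{2/3}$ be removed for odd $k$ and for all $r$? Our interpolation would remove it given the two-sided estimate $|\Phi_P(\mathbf p,0)-R^k|\le\delta$. That calls for a quasi-random PCP in the spirit of Khot [23], with nearly perfect completeness.

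2. **Below the random optimum.** For fixed $q$, a gap remains between algorithms and hardness. A gap reduction with soundness below $\alpha_{\rm rand}$ would have to produce regular instances of large girth whose optimum is smaller than that of random ones. Do such instances exist for every girth?

3. **Derandomization.** Like the reductions of [4, 5], ours is randomized. Do the same thresholds follow from $\mathsf P\ne\mathsf{NP}$?

## References

[1] J. Håstad. Some optimal inapproximability results. *J. ACM* 48 (2001).

[2] M. J. Kramer, C. Schubert, J. Eisert. Tight inapproximability of max-LINSAT and implications for decoded quantum interferometry. arXiv:2603.04540.

[3] B. Barak et al. Beating the random assignment on constraint satisfaction problems of bounded degree. arXiv:1505.03424.

[4] L. Trevisan. Non-approximability results for optimization problems on bounded degree instances. STOC 2001.

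[5] M. J. Kramer, C. Schubert, J. Eisert. Approximability limits for bounded-degree max-LINSAT and implications for decoded quantum interferometry. arXiv:2606.13570.

[6] S. P. Jordan et al. Optimization by decoded quantum interferometry. *Nature* 646 (2025).

[7] J. Basso, E. Farhi, K. Marwaha, B. Villalonga, L. Zhou. The quantum approximate optimization algorithm at high depth for MaxCut on large-girth regular graphs and the Sherrington–Kirkpatrick model. arXiv:2110.14206.

[8] N. Shutty et al. Optimization using locally-quantum decoders. arXiv:2604.24633.

[9] S. P. Jordan, Q. T. Nguyen, L. Zhou. Regev's reduction reaches reconstruction. arXiv:2611.10283.

[10] S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM* 45 (1998).

[11] R. Raz. A parallel repetition theorem. *SIAM J. Comput.* 27 (1998).

[12] D. Panchenko. A note on Talagrand's positivity principle. arXiv:0708.2453.

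[13] S. Sen. Optimization on sparse random hypergraphs and spin glasses. arXiv:1606.02365.

[14] I. Dinur, V. Guruswami, S. Khot, O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* 34 (2005).

[15] Karthik C. S., D. Minzer. Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775.

[16] H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28 (1975).

[17] A. Drucker. High-confidence predictions under adversarial uncertainty. ITCS 2012.

[18] S. Franz, M. Leone. Replica bounds for optimization problems and diluted spin systems. *J. Stat. Phys.* 111 (2003).

[19] M. Bayati, D. Gamarnik, P. Tetali. Combinatorial approach to the interpolation method and scaling limits in sparse random graphs. *Ann. Probab.* 41 (2013).

[20] H.-B. Chen, V. Issa, J.-C. Mourrat. Free energy of non-convex multi-species spin glasses with centered Ising spins. arXiv:2606.16636.

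[21] K. Marwaha, S. Hadfield. Bounds on approximating Max $k$XOR with quantum and classical local algorithms. arXiv:2109.10833.

[22] M. Raab, A. Steger. "Balls into bins": a simple and tight analysis. RANDOM 1998.

[23] S. Khot. Ruling out PTAS for graph min-bisection, dense $k$-subgraph, and bipartite clique. *SIAM J. Comput.* 36 (2006).
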